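\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\w}{\mathbf{w}}
\newcommand{\wb}{\overline{\mathbf{w}}}
\newcommand{\Ex}{\mathbb{E}}

\title{Bounding the Divergence of Federated Learning Agents\\ With One Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning (FL) alternates local gradient steps with averaging, and its analysis depends on how far the local models move apart between two averages. The main theorem of Pang, Wei, Hua, Qian and Liu (2025) bounds this divergence by the distances of the agents' label distributions from a reference distribution. We prove such a bound in a few lines: after the class gradients are truncated, the divergence itself satisfies a scalar linear recursion. No auxiliary trajectory or comparison between pairs of agents is needed, and the resulting constant is optimal. The inequality as originally printed turns out to be false for some parameters, because it omits a factor proportional to the number of local steps. Our theorem implies it for every choice of parameters at which it is valid, and gives the best possible replacement for all others. We also prove the equilibrium theorem of the same paper without a fixed-point argument.
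\end{abstract}

\section{Introduction}

Agents in federated learning (FL) usually hold the classes of a learning task in different proportions. Under FedAvg \citep{mcmahan}, each agent takes $E$ local steps before the models are averaged, so these differences pull the local models apart. Their mean squared distance from the average model, called the \emph{divergence term}, enters the standard convergence analyses \citep{stich,li}.

\citet{pang} build an incentive mechanism on an estimate of this term. Their main result (Theorem 2 there) bounds it by a multiple of $\sum_k p_k\delta_k^2$, where $p_k$ is the weight of agent $k$ and $\delta_k$ measures the skew of its labels. The proof reduces to pairs of agents, unrolls a second recursion for each pair, squares the resulting sum over time, and converts pairwise label distances back into the $\delta_k$. The squaring step loses a factor $E-1$, and the stated inequality can fail as a result. This leads to the question: \textit{What is the most direct route from label skew to model divergence, and which constant does it give?}

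Our answer has three parts.
\begin{itemize}
\item We prove the divergence bound by one recursion for the quantity being bounded (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:main}, and it uses no lemma.
\item We show that the constant is optimal (Theorem~\ref{thm:tight}). The printed inequality cannot be proved for all parameters (Example~\ref{ex:counter}), but it follows from Theorem~\ref{thm:main} wherever it is valid. The same recursion handles stochastic gradients and a weaker moment assumption (Theorem~\ref{thm:stoch}).
\item We deduce the existence of a pure Nash equilibrium in the effort game from monotonicity alone (Theorem~\ref{thm:nash}).
\end{itemize}

\section{Related Work}

\textbf{Centralized trajectories} The closest earlier arguments compare each agent with a virtual run of centralized gradient descent. \citet[Proposition 3.1]{zhao} do this for label skew, and \citet[Theorem 1]{wang} do it under bounded gradient dissimilarity. The shortest version we know is that of \citet[Proposition 5.4]{lucchetti}. It can be combined with the total variation bound on gradient dissimilarity of \citet[Lemma 1]{sun}. This route is already short, and both our add-and-subtract step and the expression $((1+\eta L)^n-1)/L$ come from it. As stated, however, it needs gradient bounds along the virtual run, whereas \citet{pang} assume them only at the agents' iterates. We remove the virtual run and this extra hypothesis, and replace the per-agent recursions by a single one.

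\medskip\noindent
\textbf{Consensus error} \citet{stich} and \citet{li} bound the divergence term by $O(\eta^2E^2G^2)$ regardless of heterogeneity. Like them, we use the fact that the mean minimizes mean squared distance. \citet[Lemma 8]{woodworth} use a pairwise recursion for convex objectives and obtain a noise term linear in $E$ and a heterogeneity term quadratic in $E$. \citet{patel} control the consensus error by the gradient dissimilarity along the average iterate, which is also where we anchor each step.

\medskip\noindent
\textbf{Truncation} Modifying a vector field where the solution never uses it is a familiar device for differential equations. Bounding a truncation error by a second moment is likewise standard in the study of gradient clipping. We use both only in the analysis, and the algorithm is unchanged.

\section{Problem Formulation}

\subsection{Preliminaries}

\textbf{The training model} We work in the setting of \citet[Appendix A.1]{pang}. There are $N$ agents with weights $p_k\ge0$ summing to one, and $I$ classes. Class $i$ has gradient $g_i(\w)=\nabla_{\w}\Ex_{x|y=i}[\ell(\w,x)]$ on $\mathbb{R}^d$, and agent $k$ holds it in proportion $p^{(k)}_i$. Starting from a common model, the agents perform
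\begin{equation}\label{eq:update}
\w_t^k=\w_{t-1}^k-\eta_t\sum_{i=1}^I p_i^{(k)}g_i(\w_{t-1}^k)
\end{equation}
with learning rates $\eta_t>0$, over a finite horizon. Whenever $E$ divides $t$, all models are then replaced by their average $\wb_t=\sum_kp_k\w_t^k$. We write $t_0=E\lfloor t/E\rfloor$ for the latest synchronization and set
\[
D_t=\Big(\sum_{k=1}^Np_k\|\w_t^k-\wb_t\|^2\Big)^{1/2}.
\]
Thus $D_t^2$ is the divergence term, $D_{t_0}=0$, and $t-t_0\le E-1$. The update \eqref{eq:update} is deterministic, so expectations are not needed until Section~\ref{sec:stoch}.

\medskip\noindent
\textbf{The non-iid degree} For an arbitrary reference distribution $p^{(c)}$ on the classes, let
\[
\delta_k=\frac12\sum_{i=1}^I\big|p_i^{(k)}-p_i^{(c)}\big|,\qquad \Psi=\sum_{k=1}^Np_k(2\delta_k)^2 .
\]
Here $\delta_k$ is the total variation distance, that is, the Wasserstein distance for the discrete metric.

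\medskip\noindent
\textbf{Assumptions} Fix $L,G>0$. No convexity is required.

\begin{assumption}[Lipschitz class gradients]\label{as:lip}
Every $g_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Bounded gradient on local data]\label{as:bound}
$\|g_i(\w_t^k)\|\le G$ for all $t$, $k$ and $i$ with $p_i^{(k)}>0$.
\end{assumption}

Assumption 4 of \citet{pang} asks, in words, for a uniform bound on the gradient of every sample. Averaging over a class gives Assumption~\ref{as:bound}. Their proof uses more, namely a bound on $\max_i\|g_i(\w_t^k)\|$ that includes classes absent from agent $k$'s data. The formula accompanying their assumption gives less, namely a second moment. Section~\ref{sec:stoch} treats these two variants as well.

\subsection{The Target Inequality}

Theorem 2 of \citet{pang} asserts that
\begin{equation}\label{eq:printed}
D_t^2\le C_t\,G^2\Psi,\qquad C_t=16(E-1)\,\eta_t^2\,(1+2\eta_tL)^{2(E-1)}.
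\end{equation}
Its proof also relies on the learning rate decaying slowly, in the sense that
\begin{equation}\label{eq:slow}
\eta_s\le2\eta_t\qquad\text{for }t_0<s\le t .
\end{equation}
We need \eqref{eq:slow} only to compare constants.

\section{Divergence Analysis of FL}

\subsection{A Direct Divergence Bound}

After truncation at radius $G$, every agent applies the same $(1+\eta_tL)$-Lipschitz map, up to an error of at most $2\eta_tG\delta_k$. The map multiplies the standard deviation $D_{t-1}$ by at most $1+\eta_tL$, and the errors add at most $\eta_tG\sqrt\Psi$. This gives our main result.

\begin{theorem}[Divergence bound]\label{thm:main}
Under Assumptions~\ref{as:lip} and~\ref{as:bound}, for every $E$, all learning rates and every $t$,
\[
\boxed{\;\sum_{k=1}^Np_k\|\w_t^k-\wb_t\|^2\le A_t^2\,G^2\,\Psi,
\qquad A_t=\frac1L\Big(\prod_{s=t_0+1}^{t}(1+\eta_sL)-1\Big).\;}
\]
\end{theorem}

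In the notation of \eqref{eq:printed}, this reads as follows.

\begin{corollary}[Explicit form]\label{cor:explicit}
If \eqref{eq:slow} also holds, then
\[
D_t^2\le4(E-1)^2\,G^2\eta_t^2\,(1+2\eta_tL)^{2(E-1)}\,\Psi .
\]
Moreover, \eqref{eq:printed} holds exactly as printed in each of these cases:
\begin{enumerate}
\item[(a)] $E\le5$;
\item[(b)] $E\le17$ and the learning rate is constant;
\item[(c)] $16(E-1)\eta_t^2L^2\ge1$.
\end{enumerate}
\end{corollary}

The values $\eta=0.01$ and $L=100$ chosen for the experiments of \citet{pang} fall under case (c) for every $E\ge2$.

\subsection{Tightness}

\begin{theorem}[Optimal constant]\label{thm:tight}
Fix $E$, $L$, $G$, the learning rates and $t$. Over all instances that satisfy Assumptions~\ref{as:lip} and~\ref{as:bound} and have $\Psi>0$, the supremum of $D_t^2/(G^2\Psi)$ equals $A_t^2$. This remains true if Assumption~\ref{as:bound} is imposed on all classes.
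\end{theorem}

Consequently, \eqref{eq:printed} is valid for a given choice of parameters if and only if $A_t^2\le C_t$, and in that case Theorem~\ref{thm:main} implies it. The next example shows that \eqref{eq:printed} can fail even for strongly convex losses, with the learning rates of Example 1 of \citet{pang}.

\begin{example}[Failure of the printed constant]\label{ex:counter}
Two agents of equal weight hold one data point each, from different classes, with losses $\frac12(w-1)^2$ and $\frac12(w+1)^2$. Take $w_0=0$, $p^{(c)}=(\frac12,\frac12)$, $E\ge18$ and $\eta_t=2/(E+t)$. Then $L=1$ and $\Psi=1$. By symmetry every synchronization returns the models to $0$, and
\[
D_t=w_t^1=-w_t^2=1-\prod_{s=t_0+1}^t(1-\eta_s)\in[0,1].
\]
Each agent's gradient is therefore bounded by $G=1$, and there is no sampling noise. Let $t=t_0+E-1$ and $t_0\to\infty$. Then $D_t/\eta_t\to E-1$, so
\[
\frac{D_t^2}{C_tG^2\Psi}\longrightarrow\frac{E-1}{16}>1 .
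\]
If $G$ must bound both class gradients at both agents' iterates, take $G=2$ and $E\ge66$.
\end{example}

\begin{remark}[The missing factor]
In Appendix A.2 of \citet{pang}, the square of a sum of up to $E-1$ nonnegative terms is bounded by the sum of their squares. The Cauchy--Schwarz inequality requires an additional factor $E-1$ there. The correction preserves the linear dependence on $\sum_kp_k\delta_k^2$, which is the feature used in their learner's payoff.
\end{remark}

\subsection{Stochastic Gradients and Second Moments}\label{sec:stoch}

Now allow a random common initial model, and add a noise vector $\xi_t^k$ to the gradient in \eqref{eq:update}. Suppose that $\xi_t^k$ has mean zero given the past and that $\Ex\|\xi_t^k\|^2\le\sigma_k^2$. Put $\sigma^2=\sum_kp_k\sigma_k^2$, and define $B_t\ge0$ by $B_{t_0}=0$ and $B_t^2=(1+\eta_tL)^2B_{t-1}^2+\eta_t^2$ for $t>t_0$.

\begin{theorem}[Other gradient assumptions]\label{thm:stoch}
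Let Assumption~\ref{as:lip} hold. Then $(\Ex D_t^2)^{1/2}\le A_tR+B_t\sigma$, where one may take
\begin{enumerate}
\item[(i)] $R=G\Psi^{1/2}$ if Assumption~\ref{as:bound} holds almost surely;
\item[(ii)] $R=G\Psi^{1/2}$ if $\Ex\max_i\|g_i(\w_s^k)\|^2\le G^2$ for all $s,k$;
\item[(iii)] $R=G\Psi^{1/4}$ if $\sum_ip_i^{(k)}\|g_i(\w_s^k)\|^2\le G^2$ almost surely for all $s,k$.
\end{enumerate}
For $\sigma=0$, the constant $A_t$ is optimal in each case.
\end{theorem}

\begin{remark}[Both changes are necessary]
By Jensen's inequality, the hypothesis of (iii) holds when the gradient at each iterate has second moment at most $G^2$ over the agent's random sample. Under that hypothesis alone, no bound proportional to $\Psi$ is possible, even after one step (Appendix~\ref{app:stoch}). The noise term cannot be dropped either, since agents with identical distributions and independent nonzero noise separate although $\Psi=0$.
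\end{remark}

\section{Equilibrium Characterization}

In the game of \citet{pang}, agent $k$ chooses an effort $e_k\in[0,1]$ to reduce $\delta_k$ and receives utility $u_k(\mathbf e)$. Their Theorem 5 gives a pure Nash equilibrium under the following condition, adapted from \citet{blum}.

\begin{definition}[Well-behaved utilities]
The utilities are well-behaved if there are constants $d_k^1,d_k^2\ge0$ such that, throughout $[0,1]^N$, we have $\partial u_k/\partial e_k\ge d_k^2$ and $0\le\partial u_k/\partial e_{k'}\le d_{k'}^1$ for all $k$ and $k'\ne k$.
\end{definition}

The original proof uses strict concavity, the implicit function theorem and Brouwer's theorem. The sign of $\partial u_k/\partial e_k$ is enough, and it also identifies the equilibrium.

\begin{theorem}[Full effort is an equilibrium]\label{thm:nash}
For well-behaved utilities, $(1,\dots,1)$ is a pure Nash equilibrium. It is the only one if every $d_k^2$ is positive.
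\end{theorem}

\section{Conclusion}

The divergence of local models under label skew obeys one scalar recursion, whose solution is the exact worst-case bound. This proves the main inequality of \citet{pang} throughout its range of validity and corrects it elsewhere. Their equilibrium theorem follows from monotonicity of each utility in the agent's own effort.

\appendix
\section*{Appendix}
\section{Omitted Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Theorem~\ref{thm:main}.} Under Assumptions~\ref{as:lip} and~\ref{as:bound}, $D_t\le A_tG\sqrt\Psi$.

\begin{proof}
Let $h_i(\w)$ be the projection of $g_i(\w)$ onto the ball of radius $G$ about the origin. Projection onto a ball is $1$-Lipschitz, so $h_i$ is $L$-Lipschitz, and $\|h_i\|\le G$ everywhere. By Assumption~\ref{as:bound}, the update \eqref{eq:update} holds with $h_i$ in place of $g_i$.

Let $t>t_0$. The map $S(\w)=\w-\eta_t\sum_ip_i^{(c)}h_i(\w)$ is $(1+\eta_tL)$-Lipschitz, so
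\begin{align*}
\|\w_t^k-S(\wb_{t-1})\|
&\le\|S(\w_{t-1}^k)-S(\wb_{t-1})\|+\eta_t\Big\|\sum_i\big(p_i^{(k)}-p_i^{(c)}\big)h_i(\w_{t-1}^k)\Big\|\\
&\le(1+\eta_tL)\,\|\w_{t-1}^k-\wb_{t-1}\|+2\eta_tG\delta_k .
\end{align*}
Take the root mean square over $k$ with weights $p_k$. The left side becomes at least $D_t$, because the mean minimizes mean squared distance. The triangle inequality on the right then gives
\[
D_t\le(1+\eta_tL)\,D_{t-1}+\eta_tG\sqrt\Psi .
\]
Since $A_t=(1+\eta_tL)A_{t-1}+\eta_t$ and $D_{t_0}=A_{t_0}=0$, the claim follows by induction.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:explicit}}

\begin{proof}
Put $P=(1+2\eta_tL)^{E-1}$. The recursion for $A_t$ gives
\[
A_t=\sum_{s=t_0+1}^t\eta_s\prod_{r=s+1}^t(1+\eta_rL).
\]
There are at most $E-1$ terms, and by \eqref{eq:slow} each is at most $2\eta_tP$. Hence $A_t^2\le4(E-1)^2\eta_t^2P^2$, which proves the first claim. This is at most $C_t=16(E-1)\eta_t^2P^2$ when $E\le5$, proving (a). For a constant rate each term is at most $\eta_tP$, so $A_t^2\le(E-1)^2\eta_t^2P^2$, proving (b). Finally, the definition of $A_t$ gives $A_t\le P/L$, proving (c).
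\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\textbf{Theorem~\ref{thm:tight}.} The supremum of $D_t^2/(G^2\Psi)$ is $A_t^2$.

\begin{proof}
Theorem~\ref{thm:main} gives the upper bound. For the lower bound, take $d=1$, $w_0=0$, two agents of equal weight, and three classes with losses $-bw$, $bw$ and $-Lw^2/2$, where $b>0$. For $0<\varepsilon<1$, let
\[
p^{(1)}=(\varepsilon,0,1-\varepsilon),\qquad
p^{(2)}=(0,\varepsilon,1-\varepsilon),\qquad
p^{(c)}=(\tfrac\varepsilon2,\tfrac\varepsilon2,1-\varepsilon).
\]
Assumption~\ref{as:lip} holds and $\Psi=\varepsilon^2$. By symmetry $w_s^2=-w_s^1$, and every synchronization resets both models to $0$. Between synchronizations,
\[
w_s^1=\big(1+(1-\varepsilon)\eta_sL\big)w_{s-1}^1+\eta_s\varepsilon b .
\]
Comparison with the recursion for $A_s$ shows that
\begin{equation}\label{eq:lower}
D_s=w_s^1=\varepsilon b\,a_s(\varepsilon),\qquad 0\le a_s(\varepsilon)\le A_s,\qquad\lim_{\varepsilon\to0}a_s(\varepsilon)=A_s,
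\end{equation}
where $a_s(\varepsilon)$ does not depend on $b$.

Choose $b=G$. The first two class gradients have norm $G$. The third has norm at most $\varepsilon LA_sG$ at the iterates, which is at most $G$ over the whole finite horizon when $\varepsilon$ is small. Thus Assumption~\ref{as:bound} holds for all classes, and $D_t^2/(G^2\Psi)=a_t(\varepsilon)^2\to A_t^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stoch}}\label{app:stoch}

\textbf{Theorem~\ref{thm:stoch}.} In cases (i)--(iii), $(\Ex D_t^2)^{1/2}\le A_tR+B_t\sigma$, and $A_t$ is optimal for $\sigma=0$.

\begin{proof}
For a family $X=(X^k)_k$ of random vectors, write $\|X\|_*=(\Ex\sum_kp_k\|X^k\|^2)^{1/2}$. Let $\Delta_t=(\Ex D_t^2)^{1/2}$. We use induction on $t$, starting from $\Delta_{t_0}=0$.

Define $h_i$ and $S$ as in Appendix~\ref{app:main}, but with a truncation radius $M\in(0,\infty]$. Then $\w_t^k=S(\w_{t-1}^k)-\eta_tr^k-\eta_t\xi_t^k$, where
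\[
r^k=\sum_i\big(p_i^{(k)}-p_i^{(c)}\big)h_i(\w_{t-1}^k)+\sum_ip_i^{(k)}(g_i-h_i)(\w_{t-1}^k).
\]
In each case some $M$ gives $\|r\|_*\le R$.
\begin{enumerate}
\item[(i)] Take $M=G$. The second sum vanishes and $\|r^k\|\le2G\delta_k$.
\item[(ii)] Take $M=\infty$. The second sum vanishes and $\Ex\|r^k\|^2\le(2G\delta_k)^2$.
\item[(iii)] If $\Psi=0$, take $M=\infty$, so that $\|r\|_*=0$. Otherwise take $M=G/(2\Psi^{1/4})$. Since $\|g_i-h_i\|=(\|g_i\|-M)_+\le\|g_i\|^2/(4M)$, we have $\|r^k\|\le2M\delta_k+G^2/(4M)$. Hence $\|r\|_*\le M\sqrt\Psi+G^2/(4M)=G\Psi^{1/4}$.
\end{enumerate}
Now write
\[
\w_t^k-S(\wb_{t-1})=\big[S(\w_{t-1}^k)-S(\wb_{t-1})-\eta_tr^k\big]-\eta_t\xi_t^k .
\]
By the induction hypothesis, the bracket has $\|\cdot\|_*$-norm at most
\[
(1+\eta_tL)\Delta_{t-1}+\eta_tR\le A_tR+(1+\eta_tL)B_{t-1}\sigma .
\]
It is determined by the past and is therefore orthogonal to the noise. Since the mean minimizes mean squared distance,
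\[
\Delta_t\le\sqrt{\big(A_tR+(1+\eta_tL)B_{t-1}\sigma\big)^2+\eta_t^2\sigma^2}\le A_tR+B_t\sigma ,
\]
where the last step is the triangle inequality in $\mathbb{R}^2$.

Optimality in (i) and (ii) is Theorem~\ref{thm:tight}. For (iii), use the instance of Appendix~\ref{app:tight} with $b=\theta G/\sqrt\varepsilon$, where $0<\theta<1$. By \eqref{eq:lower}, for small $\varepsilon$,
\[
\sum_ip_i^{(k)}|g_i(w_s^k)|^2\le\theta^2G^2(1+\varepsilon L^2A_s^2)\le G^2,
\qquad
D_t^2=\theta^2a_t(\varepsilon)^2\,G^2\sqrt\Psi .
\]
Letting $\varepsilon\to0$ and then $\theta\to1$ proves optimality. The same formula shows that $D_t^2/(G^2\Psi)$ is unbounded whenever $t>t_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nash}}

\textbf{Theorem~\ref{thm:nash}.} For well-behaved utilities, $(1,\dots,1)$ is a pure Nash equilibrium, and it is unique if every $d_k^2>0$.

\begin{proof}
For every effort profile $\mathbf e$, the mean value theorem gives
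\[
u_k(1,\mathbf e_{-k})-u_k(e_k,\mathbf e_{-k})\ge d_k^2\,(1-e_k)\ge0 .
\]
So effort $1$ is a best response to every $\mathbf e_{-k}$, and it is the only best response when $d_k^2>0$.
\end{proof}

\end{document}
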